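\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\innp}[1]{\langle #1 \rangle}

\begin{document}

\title{A Short Proof of the Riemannian Strong Convexity of Small Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subset of a manifold is Riemannian strongly convex if its image under the logarithmic map at each of its points is strongly convex in the Euclidean sense. Scieur, Mart\'inez-Rubio, Kerdreux, d'Aspremont and Pokutta showed that balls of restricted radius have this property, which makes the Riemannian Frank--Wolfe algorithm converge linearly over them. We give a short, self-contained proof that uses no comparison theorem. It applies one elementary estimate twice: the logarithmic map sends short geodesics to almost straight curves. The proof also gives a wider range of radii and the explicit constant $1/(5r)$ for a ball of radius $r$.
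\end{abstract}

{\setcounter{tocdepth}{1}\small\tableofcontents}

\section{Introduction}

\textit{Strongly convex sets} contain a ball around each interior point of a chord, with radius quadratic in the length of the chord. This extra room lets the Frank--Wolfe algorithm converge linearly when the gradient of the objective does not vanish on the set \cite{DR,GH}. Scieur et al.\ \cite{source} carried the notion over to Riemannian manifolds in several ways. Their \textit{geodesic strong convexity} asks for room around geodesics. Their \textit{Riemannian strong convexity} asks for room around the straight segments of every normal chart centered in the set, and it gives a global linear rate.

Their main result \cite[Section 8.4, Theorem 8.4]{source} provides sets of the second kind. Let a uniquely geodesic manifold have sectional curvatures in $[-K,K]$, and let its curvature tensor satisfy $\norm{\nabla R}\le F$. Then a ball of radius $r$ is Riemannian strongly convex if
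\begin{equation}\label{eq:old}
r\le \frac12\,\frac{\delta_r}{\zeta_r}\,\min\Big\{\frac{1}{4\sqrt K},\,\frac{K}{4F}\Big\}.
\end{equation}
Here $\delta_r\le\zeta_r$ are the strong convexity and smoothness constants, on the ball, of half the squared distance to the center, and a fraction with zero denominator is infinite. The first entry of the minimum is printed as $1/(4K)$ in \cite{source}. We read this as a misprint: the underlying estimates \cite{CB1,CB3} have $1/(4\sqrt K)$, and the printed statement is false for small $K$ (Appendix~\ref{app:radius}).

\textbf{Motivation.} The proof in \cite{source} pulls the squared distance back to a tangent space and combines three results. The first is the Hessian comparison theorem. The second, due to Criscitiello and Boumal, says that pulling back by the exponential map locally preserves smoothness and strong convexity of functions (see \cite[Proposition 8.3]{source} and \cite{CB3}). The third concerns Euclidean sublevel sets \cite[Theorem 12]{JNRS}. Most of the work lies in the second result. It needs comparison estimates for Jacobi fields, and a bound on the second derivative of the exponential map that comes from an inhomogeneous second-order equation, treated by bootstrapping in \cite{CB1} and by ODE comparison in \cite{LC}. We know of no other proof of the theorem. Our aim is to replace this whole chain by a direct argument.

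\textbf{Contributions.} We follow a geodesic of the manifold into the tangent space, instead of following a straight segment into the manifold.
\begin{enumerate}
\item In Section~\ref{sec:lemma}, we show that the image of a short geodesic is almost straight. A geodesic has zero acceleration, so the field that we must bound has small mean, and an averaging argument suffices.
\item In Section~\ref{sec:balls}, we apply this estimate at the center of the ball and then at an arbitrary point of it. This proves the theorem, with constant $1/(5r)$, for all
\[
r\le\tfrac18\min\{K^{-1/2},F^{-1/3}\},
\]
a range that contains \eqref{eq:old}. The second step applies to sets other than balls, and gives a condition under which geodesic strong convexity implies Riemannian strong convexity.
\end{enumerate}
For completeness, Section~\ref{sec:fw} derives the linear rate of \cite[Theorem 7.1]{source} by the classical argument.

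The ingredients have precedents. Second-order bounds in normal coordinates go back to Kaul \cite{Kaul}, and, like \cite{CB1,LC}, we obtain ours by differentiating the geodesic equation twice. Hardering and Wirth \cite[Lemma 6]{HW} state such a bound for the logarithmic map, with an unspecified constant. Proposition~\ref{prop:ball} is a quantitative form of Whitehead's argument for convex neighborhoods \cite{Whitehead}. Proposition~\ref{prop:transfer} uses the idea of Polyak's convexity principle \cite{Polyak}, that the room in a strongly convex set absorbs a small quadratic error. What we add is the short derivation of the estimate and its use for the entire proof.

\section{Preliminaries and Notations}\label{sec:prelim}

\subsection{Sets in Riemannian Manifolds}

Let $\M$ be a Riemannian manifold with distance $d$. Unless stated otherwise, $\M$ is \textit{uniquely geodesic}: any two points are joined by exactly one geodesic, and it is minimizing. Geodesics do not minimize past conjugate points \cite[Chapter 10]{Lee}, so there are no conjugate points, and $\Exp_x$ is a diffeomorphism from its open, star-shaped domain onto $\M$. As in \cite[Assumption 2.3]{source}, the sets $\Cs$ under study are compact. For closed balls this is automatic when $\M$ is complete. The next two definitions are from \cite{source}.

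\begin{definition}[Geodesic Strong Convexity]
A set $\Cs\subseteq\M$ is geodesically $\beta$-strongly convex if, for each geodesic $\gamma:[0,1]\to\M$ of length $\ell$ with endpoints in $\Cs$ and each $s\in[0,1]$, it contains the closed ball of center $\gamma(s)$ and radius $\beta s(1-s)\ell^2$.
\end{definition}

\begin{definition}[Riemannian Strong Convexity]\label{def:rsc}
A set $\Cs\subseteq\M$ is Riemannian $\alpha$-strongly convex if, for all $x\in\Cs$, $p,q\in\Exp_x^{-1}(\Cs)$ and $s\in[0,1]$, the set $\Exp_x^{-1}(\Cs)$ contains each $z\in T_x\M$ with
\begin{equation}\label{eq:rsc}
\norm{z-(1-s)p-sq}\le\alpha s(1-s)\norm{p-q}^2.
\end{equation}
\end{definition}

We will use the chord inequality. If $\varphi''\ge a$ on $[0,1]$, with $a\in\mathbb{R}$, then $\varphi(s)-as^2/2$ is convex, so
\begin{equation}\label{eq:chord}
\varphi(s)\le(1-s)\varphi(0)+s\varphi(1)-\tfrac a2 s(1-s).
\end{equation}

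\subsection{Bounded Curvature}

We write $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$ and measure tensors in operator norm.

\begin{assumption}[Curvature at Scale $r$]\label{ass:curv}
The sectional curvatures of $\M$ lie in $[-K,K]$, we have $\norm{\nabla R}\le F$, and $r>0$ satisfies $Kr^2\le\frac1{64}$ and $Fr^3\le\frac1{512}$.
\end{assumption}

The assumption implies Berger's bound $\norm R\le\frac43K$ (see \cite{Karcher}), whose proof we recall. The symmetric operator $R(\cdot,b)b$ has norm at most $K\norm b^2$. So, for unit vectors $a,b,c$, the vector
\[
S(a,b,c):=R(a,b)c+R(a,c)b=\tfrac12\big[R(a,b+c)(b+c)-R(a,b-c)(b-c)\big]
\]
has norm at most $2K$. The first Bianchi identity gives $3R(a,b)c=S(a,b,c)-S(b,a,c)$, and the bound follows.

Dividing all lengths by $r$ replaces $K,F,\alpha,\beta$ by $Kr^2,Fr^3,\alpha r,\beta r$. In Sections~\ref{sec:lemma} and~\ref{sec:balls} we can therefore work with
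\begin{equation}\label{eq:normal}
r=1,\qquad\norm R\le\tfrac1{48},\qquad\norm{\nabla R}\le\tfrac1{512}.
\end{equation}

\section{Geodesics under the Logarithmic Map}\label{sec:lemma}

Curvature enters the proof only through the following lemma.

\begin{lemma}[Short Geodesics Are Almost Straight]\label{lem:key}
Assume \eqref{eq:normal}. Let $v(s)$ be a smooth curve in the domain of $\Exp_x$ with $\norm{v}\le2$, and let $\gamma=\Exp_x\circ\, v$.
\begin{enumerate}
\item[(a)] We have $\frac{23}{24}\norm{\gamma'}\le\norm{v'}\le\frac{24}{23}\norm{\gamma'}$.
\item[(b)] If $\gamma$ is a geodesic, then $\norm{v''}\le\frac18\norm{\gamma'}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(s,t)=\Exp_x(tv(s))$ for $t\in[0,1]$. With $D_s,D_t$ the covariant derivatives along $\Phi$, put
\[
T=\partial_t\Phi,\qquad J=\partial_s\Phi,\qquad U=D_sT,\qquad A=D_sJ,\qquad B=D_sU.
\]
Then $D_tT=0$ and $\norm T=\norm v\le2$. At $t=0$ we have $J=A=0$, $U=v'$ and $B=v''$. At $t=1$ we have $J=\gamma'$ and $A=D_s\gamma'$. The rules $D_t\partial_s\Phi=D_s\partial_t\Phi$ and $D_tD_s=D_sD_t+R(T,J)$ give
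\begin{align}
D_tJ&=U, & D_tU&=R(T,J)T,\label{eq:first}\\
D_tA&=B+R(T,J)J, & D_tB&=D_s\big(R(T,J)T\big)+R(T,J)U.\label{eq:second}
\end{align}
Fix $s$. By parallel transport along $\Phi(s,\cdot)$, we view each field $X$ as a function $[0,1]\to T_x\M$ with derivative $D_tX$. Each value of $X$ is within $\int_0^1\norm{D_tX}$ of every other value, and hence of the mean $\int_0^1X$.

(a) Let $m=\max_t\norm U$. By \eqref{eq:first}, $\norm J\le tm$ and $\norm{D_tU}\le tm/12$. So both $v'=U(0)$ and $\gamma'=\int_0^1U$ are within $m/24$ of a vector of norm $m$. Their norms therefore lie in $[\frac{23}{24}m,\,m]$.

(b) Let $b=\max_t\norm B$. Since $\norm{R(T,J)J}\le tm^2/24$, the first equation in \eqref{eq:second} gives $\norm{A(t)-\int_0^tB}\le tm^2/48$. As $\gamma$ is a geodesic, $A(1)=0$. Hence
\[
\Big\|\int_0^1B\,\Big\|\le\frac{m^2}{48}\qquad\text{and}\qquad\norm{A(t)}\le t\Big(b+\frac{m^2}{48}\Big).
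\]
We expand the second equation in \eqref{eq:second} by the product rule and bound each term:
\begin{align*}
\norm{D_tB}&=\norm{(\nabla_JR)(T,J)T+R(U,J)T+2R(T,J)U+R(T,A)T}\\
&\le t\Big(\frac{m^2}{128}+\frac{m^2}{24}+\frac{m^2}{12}+\frac1{12}\Big(b+\frac{m^2}{48}\Big)\Big)\le t\Big(\frac{m^2}6+\frac b{12}\Big).
\end{align*}
Comparing $B$ with its mean yields $b\le\frac{m^2}{48}+\frac{m^2}{12}+\frac b{24}$, that is, $b\le\frac5{46}m^2$. We saw in (a) that $m\le\frac{24}{23}\norm{\gamma'}$, so $\norm{v''}\le b\le\frac18\norm{\gamma'}^2$.
\end{proof}

\section{Strong Convexity of Small Balls}\label{sec:balls}

\subsection{Geodesic Strong Convexity}

We first use Lemma~\ref{lem:key} at the center of the ball.

\begin{proposition}[Small Balls Are Geodesically Strongly Convex]\label{prop:ball}
Under Assumption~\ref{ass:curv}, a closed ball of radius $r$ is geodesically $\frac1{3r}$-strongly convex.
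\end{proposition}

\begin{proof}
Take $r=1$ and call the center $x_0$. Let $\gamma:[0,1]\to\M$ be a geodesic with endpoints in the ball. Its length $\ell$ is at most $2$, so each of its points is within distance $1$ of an endpoint. Thus $u=\Exp_{x_0}^{-1}\circ\,\gamma$ satisfies $\norm u\le2$, and Lemma~\ref{lem:key} gives
\[
\big(\norm u^2\big)''=2\norm{u'}^2+2\innp{u,u''}\ge\Big(2\big(\tfrac{23}{24}\big)^2-\tfrac12\Big)\ell^2\ge\tfrac43\ell^2.
\]
With $\tau=s(1-s)\ell^2\le1$, inequality \eqref{eq:chord} yields $d(x_0,\gamma(s))^2=\norm{u(s)}^2\le1-\frac23\tau\le(1-\frac\tau3)^2$. By the triangle inequality, every point within distance $\tau/3$ of $\gamma(s)$ is in the ball.
\end{proof}

\subsection{From Geodesic to Riemannian Strong Convexity}

We now use Lemma~\ref{lem:key} at an arbitrary point of the set. The image of a geodesic is close to its chord, so most of the room around the geodesic is also room around the chord.

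\begin{proposition}[Geodesic implies Riemannian Strong Convexity at Small Scale]\label{prop:transfer}
Under Assumption~\ref{ass:curv}, let $\Cs$ be a compact set of diameter at most $2r$ that is geodesically $\beta$-strongly convex with $\beta\ge\frac1{3r}$. Then $\Cs$ is Riemannian $\frac35\beta$-strongly convex.
\end{proposition}

\begin{proof}
Take $r=1$ and $x\in\Cs$. The set $\Omega=\Exp_x^{-1}(\Cs)$ is compact, and its elements have norm at most $2$. It suffices to consider distinct $p,q\in\Omega$ and $s\in(0,1)$. Let $\gamma$ be the geodesic from $\Exp_x(p)$ to $\Exp_x(q)$, let $\ell$ be its length, and put $\tau=s(1-s)\ell^2>0$.

The curve $v=\Exp_x^{-1}\circ\,\gamma$ runs from $p$ to $q$ inside $\Omega$. By Lemma~\ref{lem:key}(a), $\norm{p-q}^2\le(\frac{24}{23})^2\ell^2\le\frac54\ell^2$. By Lemma~\ref{lem:key}(b) and \eqref{eq:chord}, applied to $\innp{e,v}$ for each unit vector $e$,
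\[
\norm{v(s)-(1-s)p-sq}\le\tfrac1{16}\tau\le\tfrac3{16}\beta\tau.
\]
Hence any $z$ satisfying \eqref{eq:rsc} with $\alpha=\frac35\beta$ has
\[
\norm{z-v(s)}\le\tfrac34\beta\tau+\tfrac3{16}\beta\tau=\tfrac{15}{16}\beta\tau.
\]
Suppose that $z\notin\Omega$. The segment from $v(s)$ to $z$ then has an initial piece that lies in $\Omega$ and ends at some $z'\in\partial\Omega$. Lemma~\ref{lem:key}(a), applied to this piece, gives
\[
d\big(\gamma(s),\Exp_x(z')\big)\le\tfrac{24}{23}\cdot\tfrac{15}{16}\,\beta\tau<\beta\tau.
\]
So $\Exp_x(z')$ is interior to $\Cs$, and $z'$ is interior to $\Omega$, a contradiction.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Small Balls Are Riemannian Strongly Convex]\label{thm:main}
Let $\M$ be a uniquely geodesic Riemannian manifold with sectional curvatures in $[-K,K]$ and $\norm{\nabla R}\le F$. A compact ball $\Cs_r=\{x\in\M:d(x,x_0)\le r\}$ is Riemannian $\frac1{5r}$-strongly convex whenever
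\[
0<r\le\tfrac18\min\{K^{-1/2},F^{-1/3}\}.
\]
In particular, this holds for every $r>0$ satisfying \eqref{eq:old}.
\end{theorem}

\begin{proof}
The hypotheses are those of Assumption~\ref{ass:curv}. Apply Proposition~\ref{prop:ball}, and then Proposition~\ref{prop:transfer} with $\beta=\frac1{3r}$. For the last claim, \eqref{eq:old} and $\delta_r\le\zeta_r$ give $Kr^2\le\frac1{64}$ and $Fr\le\frac K8$, whence $Fr^3\le\frac1{512}$.
\end{proof}

\begin{remark}
The order $1/r$ is the right one, since the best constant for a Euclidean ball is $1/(2r)$. Also, the proof only involves geodesics of length at most $2r$. With minimizing geodesics throughout, it applies unchanged to a complete manifold whose injectivity radius exceeds $2r$. This covers small balls in spheres, rotation groups and Grassmannians.
\end{remark}

\section{Frank--Wolfe on Small Balls}\label{sec:fw}

In this section $\Cs$ is a compact, uniquely geodesically convex subset of any Riemannian manifold. It satisfies the \textit{Riemannian scaling inequality} of \cite{source} with constant $\alpha>0$ if, for all $x\in\Cs$ and $w\in T_x\M$,
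\begin{equation}\label{eq:scaling}
\innp{w,p}\ge\alpha\norm w\norm p^2\qquad\text{whenever $p$ maximizes $\innp{w,\cdot}$ over $\Exp_x^{-1}(\Cs)$}.
\end{equation}
As observed in \cite{source}, Riemannian $\alpha$-strong convexity implies \eqref{eq:scaling}. Indeed, for $w\ne0$, taking $q=0$ in Definition~\ref{def:rsc} shows that $(1-s)p+\alpha s(1-s)\norm p^2w/\norm w$ lies in $\Exp_x^{-1}(\Cs)$. Maximality of $p$ gives $\innp{w,p}\ge\alpha(1-s)\norm w\norm p^2$ for $s\in(0,1)$, and we let $s\to0$.

Let $f$ be geodesically convex and $L$-smooth on $\Cs$, so that
\begin{equation}\label{eq:smooth}
0\le f(\Exp_x(p))-f(x)-\innp{\nabla f(x),p}\le\tfrac L2\norm p^2\qquad\text{for }x\in\Cs,\ p\in\Exp_x^{-1}(\Cs).
\end{equation}
At $x_k\in\Cs$, the Riemannian Frank--Wolfe algorithm \cite{WS} finds a maximizer $p_k$ of $\innp{-\nabla f(x_k),\cdot}$ over $\Exp_{x_k}^{-1}(\Cs)$. Call the maximum $g_k$. The next iterate is $x_{k+1}=\Exp_{x_k}(s_kp_k)$, where $s_k$ minimizes $-sg_k+\frac L2s^2\norm{p_k}^2$ over $[0,1]$. The proof below is the Euclidean one \cite{DR,GH}, as adapted in \cite{source}.

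\begin{theorem}[Linear Convergence {\cite[Theorem 7.1]{source}}]
Assume \eqref{eq:scaling}, \eqref{eq:smooth}, and $\norm{\nabla f}\ge c>0$ on $\Cs$. Then $h_k=f(x_k)-\min_{\Cs}f$ satisfies
\[
h_{k+1}\le\max\Big\{\frac12,\,1-\frac{\alpha c}{2L}\Big\}\,h_k.
\]
\end{theorem}

\begin{proof}
Convexity gives $g_k\ge h_k$. For $s=\min\{1,\alpha c/L\}$, inequality \eqref{eq:scaling} gives $g_k\ge Ls\norm{p_k}^2$. By smoothness and the choice of $s_k$,
\[
h_{k+1}\le h_k-sg_k+\tfrac L2s^2\norm{p_k}^2\le h_k-\tfrac s2g_k\le\big(1-\tfrac s2\big)h_k.\qedhere
\]
\end{proof}

On the balls of Theorem~\ref{thm:main}, each step therefore multiplies the error by at most $\max\{\frac12,1-\frac c{10Lr}\}$.

\section{Conclusion}

The Riemannian strong convexity of small balls follows from one bound on the bending of geodesics in normal coordinates, used at two base points. The argument needs neither comparison geometry nor the convexity of pulled-back functions. We chose the numerical constants for ease of checking and did not optimize them.

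\appendix

\section{The Square Root in the Radius Condition}\label{app:radius}

Consider \eqref{eq:old} as printed in \cite{source}, with $1/(4K)$ in place of $1/(4\sqrt K)$. For $K\ge1$ this condition implies \eqref{eq:old}, so Theorem~\ref{thm:main} covers it. For small $K$ it does not even imply convexity of $\Exp_x^{-1}(\Cs_r)$, as we now show.

In the hyperbolic plane of curvature $-1$, take a ball $\Cs$ of radius $10$ and a point $x$ on its boundary. Use orthonormal coordinates on $T_x\M$ whose first axis points to the center. By the hyperbolic law of cosines, a vector $(a\cos\theta,a\sin\theta)$ with $a>0$ lies in $\Omega=\Exp_x^{-1}(\Cs)$ if and only if
\[
\tanh(a/2)\le\tanh(10)\cos\theta.
\]
Both $(20,0)$ and $(1,1)$ satisfy this inequality. It also forces $|a\sin\theta|\le a/\cosh(a/2)$. The midpoint $(\frac{21}2,\frac12)$ has $10\le a\le11$ and $a\sin\theta=\frac12>11/\cosh5$, so it is not in $\Omega$. Thus $\Omega$ is not convex.

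Now multiply all lengths by $10^3$, which does not affect convexity. Then $K=10^{-6}$, $F=0$ and $r=10^4$, and the constants of \cite{source} are $\delta_r=1$ and $\zeta_r=r\sqrt K\coth(r\sqrt K)=10\coth10$. The printed condition reads $10^4\le12500\tanh10$, which is true.

\end{document}
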